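\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\lp}{\log_\varphi}

\begin{document}

\title{Support Gaps in Sparse Randomized Response\\ and the Sharp Konyagin--Lev Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse randomized response on the integers reports from an interval around its input. To protect all separations up to $H$ with parameters $(\varepsilon,\delta)$, the interval needs at least $1+H/\delta-e^\varepsilon$ points. We ask whether a support with gaps can be smaller, keeping translation invariance and a single off-truth probability. The answer changes at $1/\delta=\lp H+O(1)$, where $\varphi$ is the golden ratio. If $1/\delta>\lp H+17$, the interval bound holds for every support and every set of $H$ protected separations. If $e^\varepsilon<1/\delta\le\lp H-2$, a support with Fibonacci gaps violates it. The underlying result is that the largest set $A\subset\Z$ with $|(A+b)\setminus A|<H$ for $H$ positive integers $b$ has size $H\lp H+O(H)$. This determines the sharp asymptotic constant, $\ln\varphi$, in the Konyagin--Lev theorem on popular differences. The converse extends to subsets of density at most one half in groups of prime order. For $\delta\le1/100$ we also find the exact minimum line distortion over all supports, and show that an interval attains it.
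\end{abstract}

\section{Introduction}

A local randomizer with few possible outputs must sometimes reveal that a nearby input is impossible. Zamani, Sadeghi, and Skoglund~\cite{zss} account for this leakage exactly when randomized response~\cite{warner} is confined to an interval centered at the input. They show that protecting inputs at distance at most $H$ requires a support of size
\begin{equation}
s\ge1+H/\delta-e^\varepsilon. \label{eq:bound}
\end{equation}
The factor $H$ has a geometric source: shifting a long interval by $H$ exposes $H$ outputs.

We ask whether this factor belongs to the privacy requirement or only to the interval. We replace the interval by an arbitrary finite pattern, which is translated along with the input. We also allow the separations $1,\dots,H$ to be replaced by any $H$ positive integers. A pattern that avoids some residue classes modulo $H$ can expose fewer than $H$ outputs under the longest shift. Its gaps, however, create new leakage under slightly shorter shifts, and all shifts must be controlled together.

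Our first contribution is a sharp law for this competition. Let $\varphi=(1+\sqrt5)/2$. With a pattern of size $s$, the worst-case number of exposed outputs can be reduced below $H$ by $\lfloor H\varphi^{-2-s/H}\rfloor$, and never by more than $H\varphi^{16-s/H}$. This gives the sharp asymptotic constant in a theorem of Konyagin and Lev~\cite{kl}. A converse with the same leading constant holds for patterns occupying at most half of a cycle of prime length.

Our second contribution is the range of validity of~\eqref{eq:bound}. It holds for all patterns and all sets of $H$ separations when $1/\delta>\lp H+17$. It fails for the separations $1,\dots,H$ when $e^\varepsilon<1/\delta\le\lp H-2$. Thus for every fixed $\delta<e^{-\varepsilon}$, intervals cease to be the sparsest supports once $H$ is large.

Our third contribution concerns distortion. For $\delta\le1/100$ and the separations $1,\dots,H$, a centered interval minimizes the expected reporting distance among all patterns, for every $H$ and $\varepsilon$. We give the minimum in closed form.

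The following sections review earlier work, set up the model, state the mismatch law, and derive its consequences for design. All proofs are collected in the appendix.

\section{Related Work and Positioning}

The interval model and the bound~\eqref{eq:bound} come from~\cite{zss}. The same authors give the defect of randomized response for arbitrary supports~\cite[Prop.~4]{zsskernel} and treat intervals on cyclic alphabets~\cite{zssrobust}. These papers optimize or evaluate prescribed support families. Work on optimal additive noise~\cite{gv,selvi} allows general probabilities and minimizes an expected cost. Here the probabilities keep the form of randomized response and the support is the unknown.

The closest earlier result is in additive combinatorics. Konyagin and Lev~\cite{kl} proved that there is an absolute constant $c>0$ such that
\begin{equation}
\max_{b\in B}|(A+b)\setminus A|\ge|B|\quad\text{if } |B|<\frac{c|A|}{\ln|A|}, \label{eq:kl}
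\end{equation}
for finite sets $A\subset\Z$ with $|A|>1$ and nonempty sets $B$ of positive integers. They also showed that the logarithm is necessary. Their example has gaps that double in length, and has size about $|B|\log_2|B|$. The idea that growing gaps can beat an interval is therefore theirs. Lev~\cite{lev} and Huicochea~\cite{hui} proved analogues in groups of prime order, and an application to sumsets appears in~\cite{blt}. To our knowledge, the best constant has not been determined in either setting. We show that it is asymptotically $\ln\varphi=0.4812\ldots$, which is smaller than the value $\ln2$ suggested by the doubling example.

Our reduction from an arbitrary $B$ to an almost full interval uses subadditivity and the growth of iterated sumsets, which are the standard tools for this problem~\cite{kl,lev}. The new step is to treat the gaps of $A$ as jobs on a single machine. We show that the gap sizes satisfy inequalities of the form introduced by Queyranne~\cite{quey}, and we combine them in the shortest-job-first order of Smith~\cite{smith}.

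\section{Relational Privacy for Support Patterns}

Intervals below consist of integers, and $\varepsilon\ge0$. A \emph{pattern} is a finite set $A\subset\Z$ containing zero. Write $s=|A|$. A \emph{pattern channel} is
\begin{equation}
M(y\mid x)=
\begin{cases}
p,&y=x,\\
q,&y-x\in A\setminus\{0\},\\
0,&\text{otherwise},
\end{cases}\label{eq:channel}
\end{equation}
with $p\ge q>0$ and $p+(s-1)q=1$. Its line distortion is $D=q\sum_{a\in A}|a|$. The \emph{centered interval} of size $s$ is $[-\lfloor(s-1)/2\rfloor,\lceil(s-1)/2\rceil]$. It minimizes $\sum_{a\in A}|a|$ among patterns of size $s$, with value $\lfloor s^2/4\rfloor$. Odd sizes give the channels of~\cite{zss}.

Let $B$ be a set of $H\ge1$ positive integers. The \emph{defect} of $M$ on $B$ is
\[
\max_{|x-x'|\in B}\ \sum_y\pos{M(y\mid x)-e^\varepsilon M(y\mid x')}.
\]
The channel is \emph{$(\varepsilon,\delta)$-private on $B$} if its defect is at most $\delta$. Range-$H$ privacy is the case $B=[1,H]$.

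For any finite set $A$, define the mismatch counts
\[
\partial_A(h)=|(A+h)\setminus A|,\qquad m_B(A)=\max_{b\in B}\partial_A(b).
\]
The function $\partial_A$ is even and subadditive, and
\begin{equation}
\sum_h\bigl(s-\partial_A(h)\bigr)=s^2. \label{eq:total}
\end{equation}
For $h\ge1$, it counts the \emph{$h$-runs} of $A$, meaning the maximal progressions of difference $h$ inside $A$. An integer outside $A$ is called a \emph{hole}.

The next statement reduces privacy to the single number $m_B(A)$. It follows from the defect formula in~\cite{zsskernel}.

\begin{proposition}\label{prop:defect}
Let $m=m_B(A)$. The choice $p=q=1/s$ has defect $m/s$. Every pattern channel that is $(\varepsilon,\delta)$-private on $B$, with $0<\delta\le1$, satisfies
\begin{equation}
mq+\pos{p-e^\varepsilon q}\le\delta,\qquad s-1+e^\varepsilon\ge m/\delta. \label{eq:necessary}
\end{equation}
If $A$ omits an element of $B\cup(-B)$, then also
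\begin{equation}
p\le\delta,\qquad s\ge m(1/\delta-1). \label{eq:exposed}
\end{equation}
Such an element is omitted whenever $m<H$.
\end{proposition}

See Appendix~\ref{pf:defect} for the proof.

\section{Sharp Mismatch Law}

An interval of size $s\ge H$ has mismatch $H$ on the range $[1,H]$. To save $g$ outputs, we cut gaps of Fibonacci lengths alternately on the two sides of the origin. Let $F_1=F_2=1$ and $F_j=F_{j-1}+F_{j-2}$. For integers $1\le g<H$, put $n_j=\pos{H-gF_j}$ and define, for $i\ge0$,
\begin{equation}
\begin{aligned}
J_{2i+2}&=[\,iH,\ iH+n_{2i+2}),\\
J_{2i+3}&=[-g-iH-n_{2i+3},\ -g-iH).
\end{aligned}\label{eq:fib}
\end{equation}
The \emph{Fibonacci pattern} is the union of these blocks. As the shift decreases from $H$, the gaps become exposed one after another. The recurrence makes each gap finish exactly when the next one begins.

\begin{proposition}\label{prop:fib}
The Fibonacci pattern has $\partial_A(h)\le H-g$ for $1\le h\le H$, and its size is at least $H(\lp(H/g)-2)$. Patterns with the same mismatch bound exist in every smaller positive size.
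\end{proposition}

See Appendix~\ref{pf:fib} for the proof.

The converse must allow holes in arbitrary positions. The following lemma shows that their number still grows at the Fibonacci rate. It tolerates a few uncontrolled shifts, which will let us treat general sets $B$. The parameter $\alpha$ is zero except on cycles.

\begin{lemma}\label{lem:window}
Let $A\subset\Z$ have finite size $s\ge1$, and let $1\le m<\ell$ be integers. Let $\gamma$ be the least number of holes among $\ell$ consecutive integers. For an integer $0\le\alpha\le\gamma$, put $G=\ell-m$ and $\beta=\gamma+\alpha$. Suppose that $\partial_A(h)\le2m+\alpha$ for all $h\in[1,\ell]$. Suppose also that $\partial_A(h)\le m+\alpha$ for $h=\ell$ and for all but at most $G$ values of $h\in[1,\ell]$. Then
\begin{equation}
G\le\beta,\qquad s\gamma\le\ell^2+\alpha\ell. \label{eq:crude}
\end{equation}
If in addition $\beta\le\ell/20$, then
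\begin{equation}
s\le\ell\bigl(\lp(\ell/\beta)+14.5\bigr), \label{eq:fine}
\end{equation}
and, for each integer $n\ge5$, any $(n+2)\ell$ consecutive integers contain at least $\min\{\ell/12,\beta\varphi^{n-6}\}$ holes.
\end{lemma}

See Appendix~\ref{pf:window} for the proof.

A set of shifts with small mismatch turns out to be close to an arithmetic progression. The lemma therefore yields a converse with no assumption on the shape of $A$ or $B$.

\begin{theorem}\label{thm:main}
Let $A\subset\Z$ be finite and nonempty, and let $B$ be a set of $H$ positive integers. If $m=m_B(A)<H$, then
\begin{equation}
|A|\le m\left(\lp\frac{H}{H-m}+16\right). \label{eq:main}
\end{equation}
\end{theorem}

See Appendix~\ref{pf:main} for the proof.

The construction and the converse determine the largest possible saving, up to a constant factor and rounding. Let $m^*(s,H)$ be the minimum of $m_B(A)$ over $|A|=s$ and $|B|=H$.

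\begin{corollary}\label{cor:law}
For all $s,H\ge1$,
\begin{equation}
\left\lfloor H\varphi^{-2-s/H}\right\rfloor\le H-m^*(s,H)\le H\varphi^{16-s/H}. \label{eq:law}
\end{equation}
The lower bound is achieved with $B=[1,H]$. Statement~\eqref{eq:kl} holds for all sufficiently large $|A|$ if $c<\ln\varphi$, and has counterexamples of every sufficiently large size if $c>\ln\varphi$.
\end{corollary}

See Appendix~\ref{pf:law} for the proof.

On a cycle, the pattern need not have an empty stretch at which the cycle can be opened. Opening it at its sparsest stretch produces an error that Lemma~\ref{lem:window} can absorb.

\begin{theorem}\label{thm:cycle}
Let $N$ be prime. Let $A,B\subset\Z/N\Z$ satisfy $1\le|A|\le N/2$, $|B|=H\ge1$, and $B\cap(-B)=\emptyset$. If $m=m_B(A)<H$, then
\[
|A|\le m\left(\lp\frac{H}{H-m}+45\right).
\]
\end{theorem}

See Appendix~\ref{pf:cycle} for the proof.

Each Fibonacci pattern keeps its mismatch counts on $[1,H]$ modulo all sufficiently large primes. The base $\varphi$ is therefore also optimal in Theorem~\ref{thm:cycle}.

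\section{Support and Distortion Design}

We return to channels on $\Z$. For intervals of size $s\ge2H+1$, the privacy floor is $H/(s-1+e^\varepsilon)$, as shown for odd $s$ in~\cite{zss}. The mismatch law locates the size beyond which no pattern improves on it.

\begin{corollary}\label{cor:floor}
Let $\delta^{\min}_s$ be the least defect over all pattern channels of size $s$ and all sets of $H$ separations. If $s>H(\lp H+16)$, then
\[
\delta^{\min}_s=\frac{H}{s-1+e^\varepsilon}.
\]
If $(H-1)(e^\varepsilon-1)<s\le H(\lp H-2)$, then $\delta_s^{\min}$ is strictly smaller than this value, already for $B=[1,H]$.
\end{corollary}

See Appendix~\ref{pf:floor} for the proof.

The threshold can also be expressed through the privacy target. In that form its upper end does not depend on $\varepsilon$.

\begin{corollary}\label{cor:support}
Let $0<\delta<1$. Every pattern channel that is $(\varepsilon,\delta)$-private on a set of $H$ separations satisfies
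\begin{equation}
s\ge1+\frac{H-\lfloor H\varphi^{17-1/\delta}\rfloor}{\delta}-e^\varepsilon. \label{eq:universal}
\end{equation}
In particular,~\eqref{eq:bound} holds if $1/\delta>\lp H+17$. If $e^\varepsilon<1/\delta\le\lp H-2$, some pattern channel is $(\varepsilon,\delta)$-private on $[1,H]$ and violates~\eqref{eq:bound}.
\end{corollary}

See Appendix~\ref{pf:support} for the proof.

Gaps remove outputs but push the remaining ones away from the input. By Lemma~\ref{lem:window}, the second effect is exponentially larger than the first. For small $\delta$, the distortion problem over all patterns therefore has an exact solution, however large $H$ is.

\begin{theorem}\label{thm:dist}
Let $H\ge1$, $\varepsilon\ge0$, and $0<\delta\le1/100$. Put
\[
s_0=\max\{2H+1,\lceil1+H/\delta-e^\varepsilon\rceil\}.
\]
The least line distortion of a pattern channel that is $(\varepsilon,\delta)$-private on $[1,H]$ is
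\begin{equation}
D^*=\frac{(1-\delta)\lfloor s_0^2/4\rfloor}{s_0-1+e^\varepsilon-H}. \label{eq:dstar}
\end{equation}
It is attained by the centered interval of size $s_0$ with $q=(1-\delta)/(s_0-1+e^\varepsilon-H)$.
\end{theorem}

See Appendix~\ref{pf:dist} for the proof.

For odd $s_0$ this is the design of~\cite{zss}, which is thus optimal among all patterns. For even $s_0$, removing one endpoint from that design and recalibrating strictly lowers the distortion.

\section{Numerical Illustration}

For $H=8$ and $g=1$, the Fibonacci pattern is
\[
A=[-12,-10]\cup[-7,-2]\cup[0,6]\cup[8,12].
\]
It has $21$ points, and its mismatch counts for $h=1,\dots,8$ are $4,6,7,7,7,7,7,7$. Uniform reporting on $A$ has defect $1/3$. At $\varepsilon=1$, an interval needs $23$ points to reach this defect. The calibrated interval has the smaller distortion, $5.26$ against $6.24$.

Table~\ref{tab:fib} lists further values of the closed forms. Each Fibonacci pattern has a smaller defect than any interval of the same size.

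\begin{table}[t]
\centering
\caption{Fibonacci patterns with $g=1$, at $\varepsilon=1$.}
\label{tab:fib}
\begin{tabular}{r|r|c|c}
$H$&$s$&Defect $(H-1)/s$&Interval bound $H/(s-1+e)$\\ \hline
5&9&0.4444&0.4665\\
8&21&0.3333&0.3521\\
13&46&0.2609&0.2724\\
21&94&0.2128&0.2194\\
34&185&0.1784&0.1821
\end{tabular}
\end{table}

\section{Design Implications and Scope}

For stringent targets the results support the use of intervals. Once $1/\delta>\lp H+17$, the bound~\eqref{eq:bound} cannot be avoided by reshaping the support or by protecting a different set of $H$ separations. The savings from gaps occur at moderate $\delta$ and decay exponentially in $1/\delta$.

The privacy statements concern the channels~\eqref{eq:channel}. They do not cover unequal off-truth probabilities or patterns whose shape depends on the input. The base $\varphi$ is sharp, but the additive constants and the cutoff $1/100$ have not been optimized.

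\section{Conclusion}

For translation-invariant sparse randomized response at fixed $\varepsilon$, the interval support bound extends to all patterns exactly when $1/\delta$ exceeds $\lp H$, up to an additive constant. Fibonacci gaps and a scheduling inequality give the two sides of this threshold. Together they determine the asymptotic constant in the Konyagin--Lev theorem.

\appendix

\subsection{Proof of Proposition~\ref{prop:defect}}\label{pf:defect}

Compare the inputs $0$ and $h\ne0$. Exactly $\partial_A(h)$ outputs are possible under the first and impossible under the second. The output zero is one of them precisely when $-h\notin A$. No common output other than zero contributes to the defect, because $p\ge q$ and $e^\varepsilon\ge1$. The ordered defect is therefore
\begin{equation}
q\,\partial_A(h)+
\begin{cases}
\pos{p-e^\varepsilon q},&-h\in A,\\
p-q,&-h\notin A.
\end{cases}\label{eq:pair}
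\end{equation}
This gives the claim for $p=q$ and the first part of~\eqref{eq:necessary}. Substituting $p=1-(s-1)q$ yields
\begin{equation}
mq\le\delta,\qquad(s-1+e^\varepsilon-m)q\ge1-\delta. \label{eq:two}
\end{equation}
Hence $s-1+e^\varepsilon\ge m+(1-\delta)m/\delta=m/\delta$.

If $-h\notin A$ for a protected $h$, then~\eqref{eq:pair} is at least $p$. Thus $p\le\delta$ and $1-\delta\le(s-1)q\le s\delta/m$. Finally, the elements of $B$ are distinct modulo $\ell=\max B$. If $B\subset A$, then $A$ has at least $H$ distinct $\ell$-runs, so $m\ge H$.

\subsection{Proof of Proposition~\ref{prop:fib}}\label{pf:fib}

Write $h=H-\eta$ with $0\le\eta<H$. The number of $h$-runs meeting $J_2=[0,H-g)$ is $\min\{h,H-g\}=H-g-\pos{\eta-g}$. No run jumps over $J_2$, because $[-g,0)$ consists of holes. Every other run thus lies on one side of $J_2$. We count those on the right by their first elements and those on the left by their last elements.

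Let $x\in J_j$ be a first element, where $j=2i+2\ge4$. Then $x-h$ is a hole in $[(i-1)H,x)$, so it lies in $[iH-gF_{j-2},iH)$. Also $x-h<iH-gF_j+\eta$. The number of such $x$ is at most
\begin{equation}
\min\bigl\{gF_{j-2},\pos{\eta-gF_{j-1}}\bigr\}
=\bigl|[0,\eta)\cap[gF_{j-1},gF_j)\bigr|. \label{eq:slot}
\end{equation}
Now let $x\in J_j$ be a last element, where $j=2i+3$. Then $x+h$ lies in the gap $[-g-iH,-g-iH+gF_{j-2})$, and $x+h\ge-g-iH+gF_j-\eta$. So~\eqref{eq:slot} bounds this count as well. The intervals $[gF_{j-1},gF_j)$ with $j\ge3$ partition $[g,\infty)$. Summing~\eqref{eq:slot} gives at most $\pos{\eta-g}$ further runs, and hence $\partial_A(h)\le H-g$.

For every integer $n\ge1$,
\[
|A|\ge\sum_{j=2}^n(H-gF_j)\ge(n-1)H-g\varphi^{n+2}/\sqrt5,
\]
since $\sum_{j=2}^nF_j=F_{n+2}-2$. Choose $n=\lp(H/g)+u$ with $1/2\le u<3/2$. The function $u-1-\varphi^{u+2}/\sqrt5$ is concave and exceeds $-2$ at both endpoints. This proves the size bound.

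Deleting the largest element of a set never increases its number of $h$-runs. Repeating this step, and translating to contain zero, gives every smaller size.

\subsection{Proof of Lemma~\ref{lem:window}}\label{pf:window}

Translate $A$ so that $[0,\ell)$ contains exactly $\gamma$ holes. Let $X_k$ be the set of holes in the \emph{window} $[k\ell,(k+1)\ell)$, and let $b_k=|X_k|\ge\gamma$. For $k\ne0$, let $k^+=k+\operatorname{sgn}k$ be the next index outward. For $0\le\eta<\ell$, define
\[
e_k(\eta)=\bigl|\{x\in X_k:\ x+(\ell-\eta)\operatorname{sgn}k\in A\}\bigr|.
\]

\emph{Step 1: Counting runs.}
Put $h=\ell-\eta$. At least $h-\gamma$ of the $h$-runs meet $[0,h)$. A hole counted by $e_k(\eta)$ precedes a run lying to the right of $[0,h)$ if $k>0$, and follows a run lying to its left if $k<0$. All these runs are distinct, so
\begin{equation}
\sum_{k\ne0}e_k(\eta)\le\partial_A(h)-h+\gamma. \label{eq:runs}
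\end{equation}
For $\eta=0$ and for all but at most $G$ values of $\eta$, it follows that
\begin{equation}
\sum_{k\ne0}e_k(\eta)\le\eta+\beta-G. \label{eq:budget}
\end{equation}
Taking $\eta=0$ shows that $\beta\ge G\ge1$, and hence $\gamma\ge\beta/2>0$. It also shows that $\sum_ke_k(0)\le\beta$.

The hypotheses give
\begin{equation}
\sum_{h=1}^\ell\partial_A(h)\le(m+\alpha)\ell+Gm\le\ell^2+\alpha\ell. \label{eq:sumh}
\end{equation}
The left side counts the pairs consisting of $a\in A$ and a hole in $(a,a+\ell]$, so it is at least $s\gamma$. This proves~\eqref{eq:crude}.

\emph{Step 2: Counting pairs of holes.}
Let $Y_k$ be the set of residues of $X_k\cup X_{k^+}$ modulo $\ell$. Its size $y_k$ satisfies
\begin{equation}
b_k\le y_k=b_{k^+}+e_k(0). \label{eq:yk}
\end{equation}
If $x\in X_k$ is not counted by $e_k(\eta)$, then the residue of $x-\eta\operatorname{sgn}k$ belongs to $Y_k$. Hence $\sum_{\eta<T}(b_k-e_k(\eta))$ is at most the number of pairs $(x,y)\in X_k\times Y_k$ for which $(x-y)\operatorname{sgn}k$ has residue in $[0,T)$. For $T=\ell$ this gives
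\begin{equation}
\sum_{\eta<\ell}e_k(\eta)\ge b_k(\ell-y_k). \label{eq:full}
\end{equation}
If $T\le\ell/2$, two distinct elements of $X_k$ form such a pair in at most one order. Therefore
\begin{equation}
\sum_{\eta<T}\bigl(b_k-e_k(\eta)\bigr)\le b_ky_k-\binom{b_k}{2}. \label{eq:half}
\end{equation}

\emph{Step 3: The scheduling inequality.}
Let $I$ be a nonempty finite set of nonzero indices with $\sigma=\sum_{k\in I}b_k\le\ell/2$. We claim that
\begin{equation}
\frac{\sigma^2}{2}+\frac12\sum_{k\in I}b_k^2\le\sum_{k\in I}b_k(y_k+\beta). \label{eq:sched}
\end{equation}
This is Queyranne's inequality for jobs of lengths $b_k$ and completion times $y_k+\beta$.

Put $z=\sigma-\beta$. The sum $\sum_{k\in I}(b_k-e_k(\eta))$ is always nonnegative, and it is at least $z+G-\eta$ whenever~\eqref{eq:budget} holds. Suppose $z\ge1$. Since $z+G\le\sigma$, these lower bounds take all the values $1,\dots,z+G$ as $\eta$ ranges over $[0,\sigma)$. At most $G$ of them are unavailable, and the rest sum to at least $z(z+1)/2$. Thus
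\[
\sum_{\eta<\sigma}\sum_{k\in I}\bigl(b_k-e_k(\eta)\bigr)\ge\frac{\sigma(\sigma+1)}2-\beta\sigma.
\]
For $z\le0$ the same inequality holds, because its right side is nonpositive. Comparing it with~\eqref{eq:half} at $T=\sigma$ proves~\eqref{eq:sched}.

\emph{Step 4: Windows with few holes.}
From now on assume $\beta\le\ell/20$. Define the finite sets
\[
K=\{k\ne0:b_k\le\ell/12\},\qquad P=\{k\ne0:k^+\in K\}.
\]
For $k\in P$, equation~\eqref{eq:yk} gives $b_k\le y_k\le2\ell/15$. If $I\subset P$ has $\sigma\le\ell/2$, then~\eqref{eq:sched} improves this to $\sigma\le2(2\ell/15+\beta)\le11\ell/30$. Adding one more element of $P$ keeps the total at most $\ell/2$. By induction,
\begin{equation}
\sum_{k\in P}b_k\le11\ell/30. \label{eq:P}
\end{equation}
In particular,~\eqref{eq:sched} holds for every nonempty $I\subset P$.

\emph{Step 5: Fibonacci growth.}
Let $\sigma_n$ be the sum of the $n$ smallest values $b_k$ with $k\ne0$. Fix $3\le n\le|K|$, and choose $n$ indices in $K$ that realize $\sigma_n$. Only the indices $\pm1$ are not of the form $k^+$. We can therefore choose distinct $k_1,\dots,k_{n-2}\in P$ whose outward neighbors are among the chosen indices. The two unused windows contain at least $2\gamma\ge\beta$ holes. Hence~\eqref{eq:yk} gives
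\[
\sum_iy_{k_i}\le(\sigma_n-\beta)+\beta=\sigma_n.
\]
Order the indices so that $c_i=b_{k_i}$ is nondecreasing, and put $C_i=c_1+\dots+c_i\ge\sigma_i$. For $I=\{k_1,\dots,k_j\}$, inequality~\eqref{eq:sched} reads
\[
\sum_{i\le j}c_i\,(y_{k_i}+\beta-C_i)\ge0.
\]
The weights $1/c_i$ are positive and nonincreasing. Summation by parts thus gives $\sum_{i\le n-2}(y_{k_i}+\beta-C_i)\ge0$. In terms of $w_i=\sigma_i/\beta-1$, we obtain
\begin{equation}
w_n+1\ge\sum_{i=1}^{n-2}w_i. \label{eq:rec}
\end{equation}

We claim that $w_n\ge F_{n-4}$ for $5\le n\le|K|$. Since $\gamma\ge\beta/2$, we have $w_i\ge i/2-1$ for all $i$. This settles $n=5,6,7$ and gives $w_1+\dots+w_6\ge9/2$. For $n\ge8$, induction and~\eqref{eq:rec} give
\[
w_n\ge\frac72+\sum_{i=7}^{n-2}F_{i-4}=F_{n-4}+\frac12.
\]
As $F_i\ge\varphi^{i-2}$, it follows that
\begin{equation}
\sigma_n\ge\beta\varphi^{n-6}\qquad(5\le n\le|K|). \label{eq:growth}
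\end{equation}
For $n>|K|$ we have $\sigma_n>\ell/12$. Any $(n+2)\ell$ consecutive integers contain $n$ complete windows of nonzero index. This proves the last assertion of the lemma.

\emph{Step 6: The size of $A$.}
Suppose $|K|\ge5$. Since $|P|\ge|K|-2$, inequality~\eqref{eq:P} gives
\[
\sigma_{|K|}\le\sigma_{|K|-2}+\ell/6\le8\ell/15.
\]
By~\eqref{eq:growth}, $|K|\le\lp(\ell/\beta)+4.7$. This bound is trivial if $|K|<5$.

Next, sum~\eqref{eq:runs} over $\eta$ and use~\eqref{eq:sumh} and~\eqref{eq:full}:
\[
\sum_{k\ne0}b_k(\ell-y_k)\le\ell^2/2+\beta\ell\le11\ell^2/20.
\]
The nonzero indices outside $K$ therefore contribute at most $6.6\ell$ to $\sum_k(\ell-y_k)$. Window $k^+$ contains $\ell-y_k+e_k(0)$ elements of $A$, and $k^+$ runs over all indices except $0,\pm1$. Hence
\[
s\le3\ell+|K|\ell+6.6\ell+\beta,
\]
which implies~\eqref{eq:fine}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

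We may assume $s=|A|>16m$. We may also assume that $d=\gcd B$ equals one. Otherwise, split $A$ into its classes modulo $d$, rescale each class by $1/d$, and place the resulting sets far apart in $\Z$. Their union has size $s$ and has mismatch $\partial_A(b)$ at $b/d$ for each $b\in B$.

Let $\ell=\max B$ and $\ell'=\min\{\ell,2H\}$. Let $B_j$ be the set of sums of $j$ elements of $B\cup(-B)\cup\{0\}$, with $B_0=\{0\}$. By subadditivity, $\partial_A\le jm$ on $B_j$.

The set $B_1$ meets at least $H$ classes modulo $\ell$, and $B_4$ meets at least $\ell'$ classes. To see the latter, consider the connected Cayley graph that $B$ generates on $\Z/\ell\Z$. Either all vertices are within distance two of zero, or some vertex is at distance three. In the second case, its closed neighborhood and that of zero are disjoint subsets of the ball of radius four, each of size at least $H$.

In each class met by $B_{j-1}$, the largest element plus $\ell$ and the smallest element minus $\ell$ lie in $B_j\setminus B_{j-1}$. Thus $|B_j\setminus B_{j-1}|$ is at least $2H>2m$ for $j\ge1$, and at least $2\ell'$ for $j\ge5$. Comparison with an integral gives $\sum_{j\ge i}\pos{s-jm}\ge(s-im)^2/(2m)$ for $i=1,5$. Hence~\eqref{eq:total} implies
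\[
s^2\ge(s-m)^2+\frac{\ell'-m}{m}(s-5m)^2.
\]
Consequently $\ell'-m\le2sm^2/(s-5m)^2<32m/121$. So $\ell'<2H$, and
\begin{equation}
m<H\le\ell<4m/3. \label{eq:dense}
\end{equation}

Put $G=\ell-m$. The set $B$ omits $\ell-H<G<\ell/4$ points of $[1,\ell]$. For $h\in[1,\ell]$, there are more than $\ell$ pairs $(x,x+h)$ in $[-\ell,\ell]$. At most $4(\ell-H)<\ell$ of them contain a point outside $B_1$. Thus $h\in B_2$ and $\partial_A(h)\le2m$.

Lemma~\ref{lem:window} now applies with $\alpha=0$. It gives $G\le\gamma$ and $s\le\ell x$, where $x=\ell/\gamma$. If $1\le x<20$, then $x\le\lp x+14.5$ by convexity. If $x\ge20$, we use~\eqref{eq:fine}. In both cases,
\[
s\le\ell\bigl(\lp(\ell/G)+14.5\bigr),\qquad sG\le\ell^2.
\]
Since $s=sm/\ell+sG/\ell$, we get $s\le m(\lp(\ell/G)+14.5)+\ell$. Finally, $\ell/G\le H/(H-m)$ and $\ell<4m/3$, which proves~\eqref{eq:main}.

\subsection{Proof of Corollary~\ref{cor:law}}\label{pf:law}

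If $g=H-m^*(s,H)$ is positive, Theorem~\ref{thm:main} gives $s\le H(\lp(H/g)+16)$. This is the upper bound. For the lower bound, take $g=\lfloor H\varphi^{-2-s/H}\rfloor$. Use an interval if $g=0$, and Proposition~\ref{prop:fib} otherwise.

If $c<\ln\varphi$ and $H<cs/\ln s$, then $s>H(\lp H+16)$ for large $s$, so $m^*(s,H)=H$. If $c>\ln\varphi$, choose $c'\in(\ln\varphi,c)$ and $H=\lfloor c's/\ln s\rfloor$. Then $s\le H(\lp H-2)$ for large $s$, so $m^*(s,H)<H$.

\subsection{Proof of Theorem~\ref{thm:cycle}}\label{pf:cycle}

We use two classical results~\cite[Ch.~2]{nath}. The Cauchy--Davenport theorem states that $|U+V|\ge\min\{N,|U|+|V|-1\}$ for nonempty $U,V\subset\Z/N\Z$. Freiman's theorem states that if $|U|\le N/35$ and $|U+U|\le2.4|U|-3$, then $U$ lies in a progression with at most $|U+U|-|U|+1$ terms.

Note that $m\ge1$, and assume $s=|A|>45m$. Define $B_j$ as in Appendix~\ref{pf:main}. Suppose that $|B_2|\ge4.5m+1$. For $u\ge2m$, the set $\{h:\partial_A(h)\le u\}$ contains $B_{2\lfloor u/(2m)\rfloor}$. By Cauchy--Davenport, it has at least $\min\{2s,9(u-2m)/4\}$ elements. Identity~\eqref{eq:total} then gives
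\[
s^2\ge\int_0^{s-2m}\min\{2s,9v/4\}\,dv\ge\frac{10s^2}{9}-4ms,
\]
so $s\le36m$, a contradiction.

Hence $|B_2|<4.5m+1<N$. Cauchy--Davenport gives $|B_2|\ge4H+1\ge4m+5$. It follows that $m>8$ and
\[
2m+3\le|B_1|<2.25m+1<N/35.
\]
Freiman's theorem places $B_1$ in a progression of fewer than $2.5m$ terms. Dilate $A$ and $B$ so that its difference is one. The progression contains zero and $B_1$ is symmetric. After changing signs in $B$, we therefore have $\ell\in B\subset[1,\ell]$ with $\ell<1.25m$. Thus~\eqref{eq:dense} holds, and as before $\partial_A\le2m$ on $[1,\ell]$.

Let $\alpha$ and $\gamma_0$ be the least numbers of elements and of holes, respectively, in a cyclic interval of length $\ell$. The complement of $A$ is at least as large as $A$, has the same mismatch counts, and exchanges $\alpha$ with $\gamma_0$. It thus suffices to bound the size $s'$ of whichever set has $\alpha\le\gamma_0$.

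Rotate that set so that $[0,\ell)$ contains $\alpha$ of its elements, and lift it to $A'\subset[0,N)\subset\Z$. For $h\le\ell$, lifting separates at most $\alpha$ pairs of difference $h$. Hence $\partial_{A'}(h)\le\partial_A(h)+\alpha$. Any $\ell$ consecutive integers contain at least $\gamma_0\ge\alpha$ holes of $A'$. Lemma~\ref{lem:window} therefore applies to $A'$.

It gives $s'\le\ell^2/\gamma+\ell$ and $G\le\beta\le2\gamma$, so $s'G\le3\ell^2$. If $\beta>\ell/20$, then $s'\le41\ell$. Otherwise~\eqref{eq:fine} holds. In both cases $s'\le\ell(\lp(\ell/G)+41)$, and
\[
s'=\frac{s'm}{\ell}+\frac{s'G}{\ell}\le m\bigl(\lp(\ell/G)+41\bigr)+3\ell.
\]
The theorem follows from~\eqref{eq:dense}.

\subsection{Proof of Corollary~\ref{cor:floor}}\label{pf:floor}

If $s>H(\lp H+16)$, Theorem~\ref{thm:main} forces $m\ge H$, and~\eqref{eq:necessary} gives the lower bound. By~\eqref{eq:pair}, the centered interval with $p=e^\varepsilon q$ attains it on $[1,H]$.

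If $s\le H(\lp H-2)$, Proposition~\ref{prop:fib} with $g=1$ gives a uniform channel of defect at most $(H-1)/s$. This is less than $H/(s-1+e^\varepsilon)$ exactly when $s>(H-1)(e^\varepsilon-1)$.

\subsection{Proof of Corollary~\ref{cor:support}}\label{pf:support}

If $m<H$, then~\eqref{eq:exposed} and~\eqref{eq:main} give
\[
\frac1\delta-1\le\lp\frac H{H-m}+16.
\]
Hence $H-m\le\lfloor H\varphi^{17-1/\delta}\rfloor$, and this also holds when $m\ge H$. Substitution in~\eqref{eq:necessary} proves~\eqref{eq:universal}. The floor vanishes when $1/\delta>\lp H+17$.

For the last claim, take $s=\lceil(H-1)/\delta\rceil$. Since $1/\delta>e^\varepsilon$, we have
\[
s<1+H/\delta-e^\varepsilon\le H/\delta\le H(\lp H-2).
\]
Proposition~\ref{prop:fib} supplies a uniform channel of this size with defect at most $(H-1)/s\le\delta$.

\subsection{Proof of Theorem~\ref{thm:dist}}\label{pf:dist}

\emph{Calibration.}
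Take the centered interval of size $s'\ge2H+1$. Let $1\le\lambda\le e^\varepsilon$, and put
\begin{equation}
q'=\frac{1-\delta}{s'-1+\lambda-H},\qquad p'=1-(s'-1)q'. \label{eq:calib}
\end{equation}
Then $p'-\lambda q'=\delta-Hq'$. If $Hq'\le\delta$, we have $p'\ge q'$, and~\eqref{eq:pair} shows that the channel is $(\varepsilon,\delta)$-private on $[1,H]$. The choice $s'=s_0$ and $\lambda=e^\varepsilon$ meets this condition and has distortion $D^*$.

Now consider any private pattern channel, and let $m=m_{[1,H]}(A)$.

\emph{The case $m\ge H$.}
Either $A\supset[-H,H]$, or~\eqref{eq:exposed} gives $s\ge99H$. In both cases $s\ge2H+1$, so~\eqref{eq:necessary} gives $s\ge s_0$. By~\eqref{eq:two},
\[
D\ge(1-\delta)f(s),\qquad f(s)=\frac{\lfloor s^2/4\rfloor}{s-1+e^\varepsilon-H}.
\]
When $s$ increases by one, the numerator of $f$ increases by at least $s/2$ and the denominator increases by one. For $s\ge2H+1$, the denominator exceeds $s/2$, so $f(s)<s/2$. Hence $f$ is strictly increasing on this range, and $D\ge D^*$.

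\emph{The case $m<H$.}
Put $g=H-m$ and $L=s/H$. By~\eqref{eq:exposed}, $s\ge99m$, so Theorem~\ref{thm:main} gives $g\le H/5$. Thus $m\ge H/2$ and $L\ge49$. The same theorem gives $H\ge g\varphi^{L-16}$.

We first construct a competing interval. Put $\lambda=\min\{e^\varepsilon,p/q\}$ and $\kappa=s-1+\lambda$. Since $p\le\delta\le1-\delta\le(s-1)q$, we have $\kappa\le2s$. Also $p-\lambda q=\pos{p-e^\varepsilon q}$, so~\eqref{eq:necessary} gives $(\kappa-m)q\ge1-\delta$. Let
\[
R=\lceil\kappa g/m\rceil\le1+4Lg\le5Lg\le s,
\]
and apply~\eqref{eq:calib} with $s'=s+R$. Because $\kappa+R-H\ge(\kappa-m)H/m$, we have $q'\le qm/H$. Thus $Hq'\le mq\le\delta$, and the interval channel is private. Its distortion satisfies
\begin{equation}
D'\le\frac{q(s+R)^2}4\le\frac{qs}4(s+15Lg). \label{eq:Dprime}
\end{equation}

We next bound $D$ from below. Apply Lemma~\ref{lem:window} with $\ell=H$ and $\alpha=0$. By~\eqref{eq:crude}, $g\le\beta\le H/L\le H/20$. Take $n=\lfloor L/2\rfloor-2$. Every interval of at least $s/2$ integers then contains at least
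\[
\min\{H/12,\ g\varphi^{L/2-9}\}=g\varphi^{L/2-9}=:Q
\]
holes. Order the pattern so that $|a_1|\le\dots\le|a_s|$. The interval $[-|a_i|,|a_i|]$ contains at least $i$ elements of $A$. If $i\ge s/2$, it also contains at least $Q$ holes. Therefore
\[
D=q\sum_i|a_i|\ge\frac{qs}4(s-1+Q).
\]
For $L\ge49$ we have $\varphi^{L/2-9}>16L$, so $Q-1>15Lg$. Comparison with~\eqref{eq:Dprime} gives $D>D'$. The interval channel has mismatch $H$, so $D'\ge D^*$ by the first case. This completes the proof.

\end{document}
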